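# Tight Memory Bounds and Bit Design for One-Pass Emulation of Quantum Measurement Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum computing emulator is judged by the measurement probabilities it reports and limited by the bits it can store. Choi, Lee, Choi and Lee related these quantities for a fixed-point emulator of Grover's algorithm. We determine the optimal relation for worst-case circuits, over all randomized emulators that read the gates once and in order. Gates are arbitrary unitaries on $n\ge5$ qubits, $N=2^n$, and only the memory carried between gates is counted. If the memory is written $T$ times, its minimum size is, up to absolute constant factors,
$$N\log_2\frac{1}{1-F^{1/T}}.$$
Here $F=\ln(1+N\epsilon^2)/(N\epsilon^2)$ for the output distribution at root-mean-square $\ell_2$ error $\epsilon\le1/10$, and $F=\sqrt{n_s}/N$ for the total probability of $n_s\le N/2$ outcomes at error $1/10$. The constant factor tends to one as $T$ and $NF$ grow. Thus one output qubit costs $\Theta(N^{1-1/(2T)})$ bits for $T\le n$, and asymptotically $N\log_2(T/n)$ bits when $n$ and $T/n$ grow. For circuits of $G\ge N$ two-qubit gates and error $1/10$, the optimum is $N\log_2(G/N)+O(N\log\log G+\log G)$. We also give an explicit fractional-bit schedule for a fixed-point emulator.

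## 1. Introduction

Quantum computing (QC) emulators let algorithms be tested on classical hardware. Their main constraint is memory, since a state of $n$ qubits has $N=2^n$ amplitudes. This has led to work on low-precision formats and lossy compression [2–4]. Betelu [3] modeled the accumulation of rounding errors in random circuits and used randomized rounding to remove bias. Choi, Lee, Choi and Lee [1] analyzed Grover's algorithm with $f$ fractional bits. They bounded the $\ell_2$ error of the measurement distribution by $O(2^{n-f})$ and derived a rule for choosing $f$.

Each of these studies concerns a particular format or algorithm. The design question behind them is broader: how many bits does the best possible emulator need in order to report measurement probabilities to a given accuracy?

Probabilities can be far cheaper than states. If a state is stored once and then measured, Raz's protocol estimates any two-outcome measurement from $O(\sqrt N)$ bits [5], which is optimal [6]. Gosset and Smolin made this compression efficient and adapted it to the rank of the observable [7]. Sampling the outcome of a full measurement needs $\Omega(N)$ bits [8]. An emulator, however, rewrites its memory after every gate. Galvão and Hardy showed that exact emulation of many rotations of one qubit needs unbounded memory [9]. Quantum–classical gaps of order $N^{1-1/k}$, up to logarithms, are known in query complexity [10, 11]. To our knowledge, matching memory bounds for measurement probabilities as a function of both $n$ and the depth have not been published.

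In this paper we prove such bounds. The formula has a simple reading. Each output task requires a final fidelity $F$, which may be exponentially small in $n$. Each write of $\beta$ bits per amplitude retains a fraction $1-2^{-\beta}$ of the fidelity, so the optimum solves $(1-2^{-\beta})^T=F$. The difficulty lies in the lower bound, because an emulator's memory need not describe any approximation of the state.

The contributions are as follows.

1. **Optimal Memory at Every Depth.** For one-pass emulation of arbitrary unitary gates, we determine the memory needed for the $\ell_2$ metric of [1] and for success probabilities (Theorem 1). The bounds are tight up to constants throughout, and asymptotically exact as $T$ and $NF$ grow.
2. **Several Passes and Elementary Gates.** For deep circuits we prove lower bounds that hold even for a one-bit answer and several passes. For $G\ge N$ two-qubit gates they are tight up to $O(N\log\log G+\log G)$ in the one-pass case (Theorem 2).
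3. **Design Formula.** We give a fractional-bit schedule whose storage is within $O(1)$ bits per amplitude of the formula for the $\ell_2$ metric, at depths up to $\epsilon^2e^{2N}/4$ (Proposition 8).

Section 2 defines the model and states the theorems. Section 3 proves the lower bounds, Section 4 constructs the emulators, and Section 5 concludes.

## 2. Memory-Bounded Emulation: A Preliminary

### 2.1 Emulators and Output Tasks

Throughout, $n\ge5$, and $c,C$ are positive absolute constants that may change between occurrences. A circuit consists of $U_1,\dots,U_T,V\in U(N)$. Its states and measurement distribution are
$$\psi_t=U_t\cdots U_1|0\rangle,\qquad p[j]=|(V\psi_T)[j]|^2\quad(0\le j<N).$$

A *one-pass emulator with $S$ bits* has a random seed $R$, independent of the circuit. It computes $M_t\in\{0,1\}^S$ from $(t,M_{t-1},U_t,R)$, and computes its output from $(M_T,V,R)$. These maps are arbitrary Borel functions. The seed and the work done within a step are free. A *$k$-pass emulator* reads the circuit $k$ times with the same memory restriction.

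We consider three tasks. Each guarantee must hold for every circuit.

- **Distribution task.** Given $0<\epsilon\le1/10$, output $\hat p$ with $\mathbb E\|\hat p-p\|_2^2\le\epsilon^2$. Put $\Lambda=N\epsilon^2$ and $F=\ln(1+\Lambda)/\Lambda$.
- **Success task.** Given $1\le n_s\le N/2$, estimate $P=\sum_{j<n_s}p[j]$ with $\mathbb E(\hat P-P)^2\le\epsilon^2$, where $\epsilon=1/10$. Put $F=\sqrt{n_s}/N$.
- **Decision task.** Given that $p[0]\ge0.9$ or $p[N-1]\ge0.9$, say which holds, with error probability at most $1/3$.

By Chebyshev's inequality, an emulator for either of the first two tasks solves the third. Note that $NF\ge1$, and that $NF\ge\ln(1+N)$ for the distribution task.

### 2.2 The Memory Formula

Define
$$\beta=\log_2\frac1{1-F^{1/T}}.$$

**Theorem 1.** *Let $S^*$ be the least memory of a one-pass emulator for the distribution task or the success task. For all $n\ge5$ and $T\ge1$,*
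$$cN\beta\le S^*\le CN\beta .$$
*Moreover $S^*/(N\beta)\to1$ if $T\to\infty$ and $NF\to\infty$, and also if $n\to\infty$ and $\beta\to\infty$.*

**Theorem 2.** *Suppose a $k$-pass emulator with $S$ bits solves the decision task.*

*(a) For the circuits above,*
$$kS\ge(N-1)\log_2\frac{T}{n+\log_2T}-CN .$$

*(b) For circuits of $G\ge N$ arbitrary two-qubit gates, read one gate at a time,*
$$kS\ge N\log_2(G/N)-C(N\log\log G+\log G).$$
*For these circuits, one pass and $N\log_2(G/N)+C(N\log\log G+\log G)$ bits suffice for all three tasks with $\epsilon=1/10$.*

The proofs use natural logarithms. Put
$$\ell=\ln(1/F),\qquad \phi(u)=-\ln(1-e^{-u}),\qquad b=\phi(\ell/T)=\beta\ln2 .$$
The function $\phi$ is decreasing and is its own inverse. It satisfies
$$\max\{e^{-u},\ln(1/u)\}\le\phi(u)\le1+\max\{0,\ln(1/u)\}.\tag{1}$$

**Stability.** Suppose $e^{\ell'}-1$ and $e^\ell-1$ are within a fixed factor, and let $b'=\phi(\ell'/T)$. Then
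$$b'=b+O(1),\qquad b'=\Theta(b),\qquad b'/b\to1\ \text{ uniformly as }T\to\infty.\tag{2}$$
Indeed, $|\ell-\ell'|$ and $|\ln(\ell/\ell')|$ are bounded. The first two claims follow by integrating $|\phi'|\le1/u$ and $|\phi'|/\phi\le1+1/u$. For the third, if $\ell\le\sqrt T$, use the first claim and $b\ge\frac12\ln T$. Otherwise $\ell'/\ell\to1$, and the bound on $|\phi'|/\phi$ applies.

### 2.3 Entropy and Known Results

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Let $\mathbb{CP}$ be the space of unit vectors of $\mathbb C^N$ up to phase. For a probability measure on $U(N)$ or $\mathbb{CP}$, let $D(\cdot)$ be its relative entropy with respect to the invariant measure. If $U\sim\nu$ and $x\sim\mu$ are independent, $\nu*\mu$ is the law of $Ux$. We write $\rho(\mu)=\mathbb E_\mu xx^*$. Expectations over $U$ without a subscript refer to Haar measure.

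**The Herbst Argument.** Let $J$ be a function on $[x_0,1)$ with $J(x_0)=J'(x_0)=0$, whose derivative increases strictly and continuously to infinity. Suppose $\ln\mathbb Ee^{\lambda X(U)}\le K(\lambda)$ for $\lambda\ge0$, where $K$ is Lipschitz, $K(0)=0$, and $K'\le(J')^{-1}$ almost everywhere. Integration gives $K(\lambda)\le\lambda x-J(x)$ at $\lambda=J'(x)$. The Gibbs inequality $D(\nu)\ge\lambda\mathbb E_\nu X-K(\lambda)$ then gives, for $x\in[x_0,1)$,
$$\mathbb E_\nu X\ge x\quad\Longrightarrow\quad D(\nu)\ge J(x).\tag{3}$$

**Known Results.** Call a law $\omega$ on $SU(N)$ a *$q$-expander* if $\|\mathbb E_\omega\pi(U)-\mathbb E\pi(U)\|\le e^{-q}$ for every unitary representation $\pi$ of $SU(N)$. We use five results from the literature.

- **(R1)** [6; 7, §1] Let $r$ be a power of two. Alice has a unit vector $x\in\mathbb C^{2r}$, and Bob has a rank-$r$ projector $\Pi$ with $\langle x,\Pi x\rangle\in\{1/4,3/4\}$. A public-coin one-way protocol that determines the value with error $1/3$ sends $\Omega(\sqrt r)$ bits.
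- **(R2)** [12] Let $(X,Y)$ take values in Polish spaces. With shared randomness, a sender who sees $X$ can make a receiver output $Y$ with the correct conditional law, using a prefix-free message of expected length $O(I(X;Y)+1)$.
- **(R3)** [13; 14, Table 1] For $N\ge5$, every proper closed subgroup of $SU(N)$ has codimension at least $2N-2$.
- **(R4)** [15] If $x_i\in\mathbb C^N$ are independent unit vectors and $\|\sum_i\mathbb Ex_ix_i^*\|\le4$, then $\Pr(\|\sum_ix_ix_i^*\|\ge u)\le N(4e/u)^u$ for $u\ge4e$.
- **(R5)** [16, Theorem 1.3] The brickwork random circuit has a spectral gap bounded below independently of $n$ and of the representation. Hence, for $q\ge1$, there is a $q$-expander consisting of circuits of $O(nq)$ two-qubit gates.

Only Theorem 2(b) needs (R4) and (R5).

## 3. Theoretical Analysis of Information Loss in Emulation

### 3.1 Preservation of Product Structure

Let $U_1,\dots,U_T$ be independent Haar unitaries, and fix the seed of a one-pass emulator. The inputs that produce a given transcript $(M_1,\dots,M_T)$ form a product set $A_1\times\cdots\times A_T$, where $A_t$ consists of the gates that take $M_{t-1}$ to $M_t$. This is the rectangle property of communication protocols.

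Given the seed and the transcript, the gates are therefore independent. The law $\nu_t$ of $U_t$ is Haar measure conditioned on $A_t$, and the law of $\psi_t$ in $\mathbb{CP}$ is $\mu_t=\nu_t*\mu_{t-1}$. Put $\rho_t=\rho(\mu_t)$, $D_t=D(\nu_t)$ and $s=S\ln2$.

Both $\mu_t$ and $\rho_t$ are determined by $R,M_1,\dots,M_t$. The conditional mean of $D_t$ is the conditional entropy of $M_t$, so
$$\mathbb E[D_t\mid R,M_1,\dots,M_{t-1}]\le s.\tag{4}$$
The information that the emulator records about the final state, taken up to phase, is
$$\mathcal I=I(\psi_T;R,M_1,\dots,M_T)=\mathbb E\,D(\mu_T).$$

### 3.2 Entropy Inequalities for One Gate

For real $0<m<N$, put $a=m/N$. Let $\gamma_m(s)$ be the solution $\gamma\in[a,1)$ of
$$a\ln\frac a\gamma+(1-a)\ln\frac{1-a}{1-\gamma}=\frac sN.\tag{5}$$
The left side is convex and increasing in $\gamma$, so $\gamma_m$ is concave and increasing.

**Lemma 1.** *Let $A,B\succeq0$ have rank at most $m$ and $\|A\|_2=\|B\|_2=1$. Then $\mathbb E_\nu\operatorname{tr}(UAU^*B)\le\gamma_m(D(\nu))$.*

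*Proof.* We first prove a variant of the Böttcher–Wenzel inequality [17], valid for all $A,B\succeq0$:
$$\|[A,B]\|_2^2\le\operatorname{tr}(AB)\,\|A-B\|_2^2.\tag{6}$$
Choose a basis in which $A-B=\operatorname{diag}(d_i)$, and put $g_i=\sqrt{A_{ii}B_{ii}}$. For $i\ne j$ we have $A_{ij}=B_{ij}$, so positivity gives $|A_{ij}|^2\le g_ig_j$. Also $(d_i-d_j)^2\le\|d\|_2^2+2\max\{0,-d_id_j\}$. Hence
$$\|[A,B]\|_2^2=\sum_{i\ne j}(d_i-d_j)^2|A_{ij}|^2\le\|d\|_2^2\sum_{i\ne j}|A_{ij}|^2+4\sum_{d_i>0}d_ig_i\sum_{d_j<0}|d_j|g_j .$$
The last term is at most $(\sum_i|d_i|g_i)^2\le\|d\|_2^2\sum_ig_i^2$. Since $\operatorname{tr}(AB)=\sum_ig_i^2+\sum_{i\ne j}|A_{ij}|^2$, this proves (6).

Now let $X=\operatorname{tr}(UAU^*B)$, and give $U(N)$ the Hilbert–Schmidt metric. An orthonormal basis $(Z_i)$ of the skew-Hermitian matrices satisfies $\sum_iZ_iAZ_i=-\operatorname{tr}(A)I$. Together with (6), this gives
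$$\nabla^2X=-2(NX-\operatorname{tr}A\operatorname{tr}B),\qquad|\nabla X|^2=\|[UAU^*,B]\|_2^2\le2X(1-X),$$
where $\nabla^2$ is the Laplacian. The rank assumption gives $\operatorname{tr}A\operatorname{tr}B\le m$.

Let $K(\lambda)=\ln\mathbb Ee^{\lambda X}$ and $x=K'(\lambda)$. Integrating $e^{\lambda X}\nabla^2X$ by parts and applying Jensen's inequality yields $Nx-m\le\lambda x(1-x)$. Let $J(\gamma)$ be $N$ times the left side of (5). Then $J'(x)=(Nx-m)/(x(1-x))$, so (3) applies. ∎

The next lemma has no rank restriction. Ellis, Kindler, Lifshitz and Minzer proved a bound of this kind for sets of measure at least $e^{-cN}$ [18, Theorem 2.1]. We need arbitrarily small sets. The codimension in (R3) also governs Machado's doubling theorem [14].

**Lemma 2.** *Let $\pi$ be the action on traceless Hermitian matrices, or on real mean-zero functions in $L^2(\mathbb{CP})$. Then*
$$\|\mathbb E_\nu\pi(U)\|^2\le1-e^{-D(\nu)/(N-1)}.$$
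*If instead $\nu\le e^{D}\omega$ for a $q$-expander $\omega$ with $q\ge D+N+1$, then $\|\mathbb E_\nu\pi(U)\|^2\le1-\frac12e^{-D/(N-1)}$.*

*Proof.* By orthogonal decomposition, we may work in a finite-dimensional invariant subspace. For unit vectors $\xi,\zeta$, let $w=\pi(U)^{-1}\zeta$ and $X=\langle\xi,w\rangle$. Define the Lipschitz function
$$K(\lambda)=\max_{\xi,\zeta}\ln\mathbb Ee^{\lambda X}.$$
Fix $\lambda>0$ at which $K$ is differentiable, and fix a maximizing pair. Write $\mathbb E_\lambda$ for expectation under the Haar law tilted by $e^{\lambda X}$. Then $x:=\mathbb E_\lambda X=K'(\lambda)$, and the optimality of $\xi$ gives $\mathbb E_\lambda w=x\xi$.

Let $Z$ be the skew-symmetric operator representing an element of the Lie algebra. By Haar invariance, $\mathbb E\exp(\lambda\langle e^{tZ}\xi,w\rangle)$ does not depend on $t$. Its second derivative at zero gives
$$\lambda\,\mathbb E_\lambda\langle Z\xi,w\rangle^2=-\langle Z^2\xi,\mathbb E_\lambda w\rangle=x\|Z\xi\|^2 .$$
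The stabilizer of $\xi$ in $SU(N)$ is a proper closed subgroup. By (R3), the vectors $Z\xi$ form a space of dimension at least $2N-2$, which is orthogonal to $\xi$. Bessel's inequality for $w$ therefore gives
$$1\ge x^2+(2N-2)x/\lambda .$$
Applying (3) with $J(x)=-(N-1)\ln(1-x^2)$ proves the first claim.

For the second claim, $X^j$ is a matrix coefficient of $\pi^{\otimes j}$ between unit vectors, so $|\mathbb E_\omega X^j-\mathbb EX^j|\le e^{-q}$. Suppose $\mathbb E_\nu X\ge x$ with $0\le x<1$, and let $\lambda=J'(x)$. Then
$$e^{\lambda x}\le e^D\,\mathbb E_\omega e^{\lambda X}\le e^D\big(e^{\lambda x-J(x)}+e^{\lambda-q}\big).$$
Since $\lambda(1-x)\le N$, we obtain $1\le e^{D-J(x)}+e^{-1}$. Thus $J(x)\le D+\ln2$, which implies the claim. ∎

The third lemma turns a bound on second moments into a bound on all information. It is a Brascamp–Lieb inequality, proved by the heat-flow method of [19, 20].

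**Lemma 3.** *For all $\nu$ and $\mu$, $D(\nu*\mu)\le2\|\rho(\mu)\|\,D(\nu)$.*

*Proof.* We may assume $D(\nu)<\infty$. Let $g_t$ be the heat flow started from the density of $\nu$. Identify tangent spaces with the Lie algebra by left translation. Then
$$D(\nu)=\int_0^\infty\!\!\int\frac{\|\nabla g_t\|_2^2}{g_t}\,dU\,dt .$$
For $x\in\mathbb{CP}$, the density of $\nu*\delta_x$, pulled back to the group, is the average of $g_0$ over right translations by the stabilizer of $x$. This averaging commutes with the heat flow.

Let $\Pi_x$ project onto the orthogonal complement of the Lie algebra of that stabilizer. The averaged density has its gradient in the range of $\Pi_x$, and $\Pi_x$ commutes with the stabilizer's adjoint action. The same entropy identity and Cauchy–Schwarz give
$$D(\nu*\delta_x)\le\int_0^\infty\!\!\int\frac{\|\Pi_x\nabla g_t\|_2^2}{g_t}\,dU\,dt .$$
For skew-Hermitian $Z$ we have $\|\Pi_xZ\|_2^2=2\|(I-xx^*)Zx\|_2^2$. Its average over $x\sim\mu$ is at most $2\|\rho(\mu)\|\|Z\|_2^2$. Convexity of $D$ completes the proof. ∎

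### 3.3 Accumulation of Information Loss

**Proposition 4.** *Put $\eta=e^{-s/(N-1)}$. Every one-pass emulator satisfies, for all $0<m<N$,*
$$\mathcal I\le2s\big(1/m+\gamma_m(s)^{T-1}\big),\tag{7}$$
$$\mathcal I\le2s\big(1/N+e^{-\eta(T-1)/2}\big),\tag{8}$$
$$\mathbb E\|\rho_t-I/N\|_2^2\le(1-1/N)e^{-\eta t}\qquad(0\le t\le T).\tag{9}$$

*Proof.* Let $h_t=\|(\rho_t-I/m)_+\|_2$, where $(\cdot)_+$ is the positive part. This positive part has rank less than $m$. If $h_t>0$, put $B=(\rho_t-I/m)_+/h_t$. By Lemma 1,
$$h_t=\operatorname{tr}B(\rho_t-I/m)\le\mathbb E_{\nu_t}\operatorname{tr}\big(BU(\rho_{t-1}-I/m)_+U^*\big)\le\gamma_m(D_t)\,h_{t-1}.$$
Concavity, (4) and induction give $\mathbb Eh_t\le\gamma_m(s)^t$. The same induction with Lemma 2 gives (9).

Lemma 3 and (4) give $\mathcal I\le2s\,\mathbb E\|\rho_{T-1}\|$. Now (7) follows from $\|\rho_t\|\le1/m+h_t$, and (8) follows from $\|\rho_t\|\le1/N+\|\rho_t-I/N\|_2$. ∎

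### 3.4 Deep Circuits and Several Passes

The bounds (7) and (8) never fall below $2s/N$. To exclude even one useful bit, we show that the state becomes nearly uniform.

**Setup.** Fix $z\ge1$ and a large absolute constant $C_1$. We treat two cases together:

- $\omega$ is Haar measure, and $W=C_1(n+z)$;
- $\omega$ is a $q$-expander with $q=C_1n^2zN$, and $W=C_1n^2z$.

A *step* applies an independent unitary whose law satisfies $\nu_t\le e^{D_t}\omega$. Its *weight* is $e^{-D_t/(N-1)}\le1$. The step is *cheap* if $D_t\le zN$.

**Lemma 5.** *Start from a law on $\mathbb{CP}$ with density at most $e^{5N}$. If the cheap steps have total weight at least $W$, then the final law is within $1/20$ of uniform in total variation.*

*Proof.* By Lemma 2, a cheap step of weight $w$ contracts both representations by a factor $e^{-w/4}$. No step increases these norms or the supremum of a density. After cheap weight $4\ln N$, the current law $\mu$ therefore satisfies $\|\rho(\mu)\|\le2/N$, and this remains true afterwards.

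We claim that after at most $n+3$ further cheap steps, the law has a part $\mu'$ of mass at least $39/40$ and density at most $e^\Delta$. Here $\Delta=O(z)$ in the Haar case and $\Delta=O(n^2z)$ in the expander case, with constants independent of $C_1$.

*Haar case.* After one cheap step, Lemma 3 gives $D(\mu)\le4z$. The density $g$ then satisfies $\int g\max\{0,\ln g\}\le4z+1$. Markov's inequality proves the claim with $\Delta=40(4z+1)$.

*Expander case.* Put $\delta=1/(80(n+3))$ and $\Delta_*=96nz/\delta$. Start with $\mu'=\mu$ and $\Delta=5N$. It suffices to show that, while $\Delta\ge\Delta_*$, a cheap step $\nu$ halves $\Delta$ at the cost of mass $2\delta$.

Let $H$ be the set where $\nu*\mu'$ has density above $e^{\Delta/2}$. Its uniform measure is at most $e^{-\Delta/2}$. Draw $r=\lceil N\Delta_*/\Delta\rceil\le N$ independent points $x_i$ from the normalization of $\mu'$. Call the tuple *balanced* if $\|\sum_ix_ix_i^*\|\le6n$. This property is unitarily invariant, and by (R4) it fails with probability at most $Ne^{-6n}$.

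Fix a balanced tuple. Suppose that, with Haar probability $\alpha>0$, at least $\delta r$ of the points $Ux_i$ lie in $H$. Apply Lemma 3 to Haar measure conditioned on this event and to the empirical law of the tuple. Their convolution gives $H$ mass at least $\delta$, so
$$\frac{\delta\Delta}4\le\frac{\delta\Delta}2-\ln2\le\frac{12n}r\ln\frac1\alpha .$$
Hence $\alpha\le e^{-2zN}$.

Now let $\mathcal E$ be the event that $(Ux_i)_i$ is balanced and has at least $\delta r$ points in $H$. The density of the random tuple has $L^2$ norm at most $(2e^\Delta)^{r/2}\le e^{N\Delta_*+5N}$. The expander property on $L^2(\mathbb{CP}^r)$, where $\mathbb{CP}^r$ is the $r$-fold product, gives
$$\Pr\nolimits_\omega(\mathcal E)\le e^{-2zN}+e^{N\Delta_*+5N-q}\le2e^{-2zN}.$$
Thus $\Pr_\nu(\mathcal E)\le2e^{-zN}$. Taking the expected fraction of points in $H$,
$$(\nu*\mu')(H)\le\delta+Ne^{-6n}+2e^{-zN}\le2\delta .$$
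Discarding the mass on $H$ proves the claim.

*Final steps.* The density of $\mu'$ has $L^2$ norm at most $e^{\Delta/2}$. For $C_1$ large, cheap weight at least $2\Delta+12$ remains. It reduces the mean-zero part of this density to norm at most $e^{-3}<1/20$. The final law is thus within $1/20+2/40$ of uniform in $L^1$. ∎

**Proposition 6.** *Suppose a $k$-pass emulator with $S$ bits solves the decision task on circuits made of $L$ blocks from the ensemble $\omega$. Put $\bar s=kS\ln2+3$, and assume $z\ge1+\bar s/N$. Then*
$$L\,e^{-\bar s/(N-1)}\le4W+2 .$$

*Proof.* Suppose not. For $j\in\{0,N-1\}$, let $\chi_j$ be the uniform probability density on the cap $\{x:|x[j]|^2\ge0.99\}$. It is at most $100^{N-1}\le e^{5N}$. For a circuit with total unitary $U$, put
$$w_j=\int\chi_0(x)\chi_j(Ux)\,dx .$$
If $w_j>0$, the triangle inequality for angles gives $p[j]\ge\cos^2(2\arcsin0.1)>0.96$. Under $\omega^{\otimes L}$, the mean of $w_j$ is $1$ in the Haar case, and at most $1+e^{5N-q}\le1.1$ in the expander case. Correctness of the emulator therefore implies
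$$\sum_j\mathbb E\big[w_j\,\mathbf 1\{\text{answer}\ne j\}\big]\le2.2/3.\tag{10}$$

Fix the seed. Record the answer, and the memory after every block in every pass. This partitions the inputs into at most $2^{kSL+1}$ product sets $A=\prod_tA_t$. Put $D_t=-\ln\omega(A_t)$. The sets with $\sum_tD_t\le L\bar s$ have total measure at least $0.9$.

Consider such a set. By convexity, its steps have total weight at least $Le^{-\bar s/(N-1)}$. The steps that are not cheap have total weight at most $1/e$ times this quantity. The cheap weight thus exceeds $2W+1$, so we can cut the circuit as $U=U''U'$ with cheap weight at least $W$ in each part.

Conditioned on $A$, let $g$ be the density of $U'x$ for $x\sim\chi_0$, and let $g_j$ be the density of $(U'')^{-1}x$ for $x\sim\chi_j$. Inversion preserves the expander property, so Lemma 5 applies to both. By independence,
$$\mathbb E[w_j\mid A]=\int g\,g_j\ge\int\big(\min\{g,1\}+\min\{g_j,1\}-1\big)\ge0.9 .$$
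The answer is constant on $A$, so it differs from one of the two values of $j$. The left side of (10) is therefore at least $0.81$ for every seed, a contradiction. ∎

**Lower Bounds in Theorem 2.** For (a), take Haar measure, $L=T+1$ and $z=1+\bar s/N$. This gives
$$T\,e^{-\bar s/(N-1)}\le C(n+\bar s/N).\tag{11}$$
If $\bar s>N\ln T$, the claim is immediate. Otherwise it follows by taking logarithms.

For (b), we may likewise assume $\bar s\le N\ln G$. Take $z=1+\ln G$ and the expander from (R5). Since $n\le\log_2G$, a block has at most $CN\ln^4G$ gates, and $W\le C\ln^3G$. Let $L=\lfloor G/(CN\ln^4G)\rfloor$, and pad the circuit with identity gates. If $L=0$, the claim is trivial. Otherwise Proposition 6 gives
$$\bar s\ge(N-1)\big(\ln(G/N)-7\ln\ln G-C\big).\qquad∎$$

### 3.5 Impact on Measurement Probabilities

**Lemma 7.** *There is an absolute constant $0<c_0\le1$ such that every one-pass emulator for the distribution task or the success task has $\mathcal I\ge c_0NF$.*

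*Proof.* Given a fixed or random unit vector $v$, draw an independent Haar unitary $V$. Draw $U_1,\dots,U_T$ from the product Haar law conditioned on $V\psi_T=v$ up to phase. These gates are still marginally independent and Haar. By data processing,
$$I(v,V;R,M_T)\le\mathcal I.\tag{12}$$

*Distribution task.* First suppose $\Lambda\ge1/4$. Put $r=\lfloor1/(100\epsilon^2)\rfloor\ge1$ and $Q=\lfloor N/r\rfloor\ge\lfloor100\Lambda\rfloor\ge25$. Let $v$ have one entry $r^{-1/2}$, at an independent uniform position, in each of $r$ disjoint groups of $Q$ coordinates.

The event $\|\hat p-p\|_2^2<1/(4r)$ has probability at least $0.96$. Two choices of $v$ that satisfy it for the same $\hat p$ differ in fewer than $r/2$ groups. So if $(R,M_T)$ were independent of $(v,V)$, the event would have probability at most $(4/Q)^{r/2}$. By (12) and data processing,
$$\mathcal I\ge0.48\,r\ln(Q/4)-\ln2\ge0.1\,r\ln(Q/4)\ge c\,\epsilon^{-2}\ln(1+\Lambda)=cNF .$$
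If $\Lambda<1/4$, the emulator also meets the tolerance $1/(2\sqrt N)\le1/10$. Hence $\mathcal I\ge cN\ge cNF$.

*Success task.* Take $v=|0\rangle$ and $v=|N-1\rangle$. By (12) and Pinsker's inequality, both laws of $(V,R,M_T)$ are within $\sqrt{\mathcal I/2}$ of the same product law. The test $\hat P\ge1/2$ separates them by at least $0.92$. Hence $\mathcal I\ge0.4$.

Next let $r$ be the largest power of two with $r\le n_s$. Embed an instance $(x,\Pi)$ of (R1) in $\mathbb C^N$, and enlarge $\Pi$ to rank $n_s$ using unused coordinates. Alice and Bob share a Haar unitary $U_*$. Since $U_*x$ is uniform, (R2) lets Bob sample $(R,M_T)$ conditioned on $\psi_T=U_*x$, with $O(\mathcal I+1)$ expected bits.

Bob chooses $V$ so that $VU_*\Pi U_*^*V^*$ projects onto the first $n_s$ coordinates, and runs the output map. This determines $\langle x,\Pi x\rangle$ with error at most $0.16$. Truncating the message at ten times its expected length adds error at most $0.1$. By (R1), $\mathcal I+1\ge c\sqrt{n_s}$. Together with $\mathcal I\ge0.4$, this proves the lemma. ∎

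We now prove the lower bounds in Theorem 1. Write $y=s/N$ and $\kappa=c_0NF$. We must compare $y$ with $b$.

**Large $b$.** We claim that
$$\eta T\le C\ell(1+y).\tag{13}$$
For the success task, $\ell\ge\frac12\ln N$, so this follows from (11) with $k=1$.

For the distribution task with $\Lambda>1/4$, we have $\ell\ge c$ and $\kappa\ge cn$. If $y>\kappa/4$, then (11) again gives (13). Otherwise (8) and Lemma 7 give $e^{-\eta(T-1)/2}\ge c_0F/(4y)$, which implies (13).

For $\Lambda\le1/4$, let $V$ be an independent Haar unitary. Given the seed, the transcript and $V$, the best mean-square estimate of $p$ is the diagonal of $V\rho_TV^*$. For traceless Hermitian $A$, the diagonal of $VAV^*$ has mean squared norm $\|A\|_2^2/(N+1)$. Hence, by (9),
$$(N+1)\epsilon^2\ge\mathbb E(1-\operatorname{tr}\rho_T^2)\ge(1-1/N)(1-e^{-\eta T}).$$
Thus $1-e^{-\eta T}\le2\Lambda$, and $\eta T\le4\Lambda\le C\ell$. This proves (13) in all cases.

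Taking logarithms in (13) and using (1),
$$\frac N{N-1}\,y+\ln(1+y)\ge b-C .$$
So $y\ge cb$ once $b$ exceeds an absolute constant, and $y\ge(1-o(1))b$ when $n,b\to\infty$.

**Bounded $b$.** Suppose $b\le b_0$. We may assume $y\le b$. Put $m=4s/\kappa$, so that $a=m/N=4y/\kappa$.

If $a>1/2$, then $y>c_0/8\ge c_0b/(8b_0)$. This case cannot occur once $\kappa\ge8b_0$.

Otherwise let $\gamma=\gamma_m(s)$ and $w=-\ln(1-\gamma)$. Lemma 7 and (7) give $\gamma^{T-1}\ge\kappa/(4s)$. Equation (5) gives $y\le w$, and hence $\gamma\ge y/(1+y)$. Multiplying these bounds,
$$\gamma^T\ge\frac{c_0F}{4(1+b_0)}=:e^{-\ell'},\qquad\text{so}\qquad w\ge\phi(\ell'/T).$$
Since $\ell\ge\ell/T\ge\phi(b_0)$, the stability property (2) applies to $\ell'$, with constants depending only on $b_0$.

It remains to compare $w$ with $y$. Equation (5) gives $y\ge(1-a)w-a\ln(e\gamma/a)$. For $0<\delta<1$ we have $\ln(ex)\le\delta x+\ln(1/\delta)$. Since $\gamma\le w$, it follows that
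$$(1-a-\delta)\,w\le y\Big(1+\frac4\kappa\ln\frac1\delta\Big).$$
Taking $\delta=1/4$ gives $y\ge c(b_0)\,b$. When $T,\kappa\to\infty$, taking $\delta=1/\kappa$ gives $y\ge(1-o(1))b$.

The two regimes prove $S^*\ge cN\beta$. They also prove the asymptotic lower bounds, because every sequence of parameters has a subsequence on which $b$ is bounded or tends to infinity. ∎

## 4. Optimal Emulators and Precision Optimization

### 4.1 Attainment of the Bounds

**Readout from a Noisy Vector.** Suppose we hold $v=V\psi_T+e$, where
$$\Pr(|e_j|>t\sigma)\le4e^{-t^2}\qquad\text{for all }j\text{ and }t>0.\tag{14}$$
For the distribution task we use hard thresholding [21]. Put $\tau^2=2\sigma^2\ln(2+N\sigma^2)$ and $\tilde p[j]=|v_j|^2\,\mathbf 1\{|v_j|>2\tau\}$.

If $|v_j|\le2\tau$, then $\sqrt{p[j]}\le2\tau+|e_j|$. If $|v_j|>2\tau$, the error is at most $|e_j|(2\sqrt{p[j]}+|e_j|)$, and $|e_j|\le\sqrt{p[j]}$ unless $|e_j|>\tau$. In all cases,
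$$(\tilde p[j]-p[j])^2\le9p[j](\tau^2+|e_j|^2)+2|e_j|^4\,\mathbf 1\{|e_j|>\tau\}.$$
By Cauchy–Schwarz, the last term has mean at most $C\sigma^4/(2+N\sigma^2)$. Summing over $j$,
$$\mathbb E\|\tilde p-p\|_2^2\le C\sigma^2\ln(2+N\sigma^2).$$

For the success task, suppose $e=\sigma g$ with $g$ a standard complex Gaussian vector. Then $\sum_{j<n_s}(|v_j|^2-\sigma^2)$ has mean $P$ and variance $2\sigma^2P+n_s\sigma^4$.

With a small absolute constant $c$, choose
$$\sigma^2=\frac{c\,\epsilon^2}{\ln(2+\Lambda)}\quad\text{(distribution task)},\qquad\sigma^2=\frac c{\sqrt{n_s}}\quad\text{(success task)}.\tag{15}$$
The mean squared error is then at most $\epsilon^2/4$. Project the estimate onto the probability simplex or onto $[0,1]$. This does not increase the error, and it keeps the squared error at most $2$ in every run.

Define
$$\ell'=\ln(1+N\sigma^2),\qquad\gamma=e^{-\ell'/T},\qquad b'=-\ln(1-\gamma).\tag{16}$$
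In both tasks $N\sigma^2=\Theta(1/F-1)$, so (2) applies.

**State Update.** Consider the process $x_0=\sqrt N|0\rangle$,
$$x_t=\sqrt\gamma\,U_tx_{t-1}+\sqrt{1-\gamma}\,g_t,$$
with independent standard complex Gaussian vectors $g_t$. Then $x_t$ is Gaussian with mean $\sqrt{N\gamma^t}\,\psi_t$ and covariance $(1-\gamma^t)I$. In particular $\mathbb E\|x_t\|_2^2=N$, and $v=Vx_T/\sqrt{N\gamma^T}$ has the law of $V\psi_T+\sigma g$.

Given $x_{t-1}$, let $\mathcal L_t$ be the density of $x_t$ relative to the standard Gaussian law. Then
$$\ln\mathcal L_t(x_t)=Nb'+\gamma\big(\|x_{t-1}\|_2^2-\|g_t\|_2^2\big)+2\sqrt{\gamma(1-\gamma)}\operatorname{Re}\langle U_tx_{t-1},g_t\rangle .$$
Put $u=\ln(16T/\epsilon^2)$. By Gaussian tail bounds, each of the following fails with probability at most $e^{-u}$:
$$\|x_{t-1}\|_2\le\sqrt N+\sqrt u,\qquad\|g_t\|_2^2\ge N-\sqrt{2Nu},\qquad\operatorname{Re}\langle U_tx_{t-1},g_t\rangle\le\sqrt u\,\|x_{t-1}\|_2 .$$
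When all three hold, $\mathcal L_t(x_t)\le\Gamma:=\exp(Nb'+6\sqrt{\gamma Nu}+3u)$.

**Storage.** We use a random codebook, as in [5], with rejection sampling, as in [22]. For each $t$, the seed contains $2^S$ fresh standard Gaussian vectors, where $S=\lceil\log_2(u\Gamma)\rceil$. The emulator scans them and accepts a vector $x$ with probability $\mathcal L_t(x)\mathbf 1\{\mathcal L_t(x)\le\Gamma\}/\Gamma$. It stores the first accepted index, or an arbitrary index if none is accepted.

The $i$th vector is reached with probability at least $(1-1/\Gamma)^{i-1}$. So the law of the stored vector dominates $1-e^{-u}$ times the desired law restricted to $\{\mathcal L_t\le\Gamma\}$. The emulated path is therefore within $4Te^{-u}=\epsilon^2/4$ of the ideal path in total variation. The mean squared error is at most $3\epsilon^2/4$, and, since $\gamma\le b'$,
$$S\ln2\le Nb'+6\sqrt{Nb'u}+4u.\tag{17}$$

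**Upper Bounds in Theorem 1.** By (1), $u\le b+\ln(16\ell/\epsilon^2)$ and $Nb\ge NF^{1/T}\ge NF\ge1$.

For the distribution task, $\ell\le\ln(1+\Lambda)$, so $u\le b+\ln(16NF)$. For the success task, $u\le b+\ln(1600\ln N)$. In that task $Nb\ge\sqrt N$ if $T\ge2$, and $u$ is constant if $T=1$.

Hence $u=O(Nb)$ always, and $u=o(Nb)$ in both limits of the theorem. Equations (2) and (17) complete the proof. ∎

**Upper Bound in Theorem 2(b).** Round each gate to a unitary described by $O(\log G)$ bits, with operator-norm error at most $1/(200G)$. This changes $p$ by at most $0.01$ in $\ell_1$, which the slack in the error allows.

Hold $\lceil N/\log_2G\rceil$ gates in a buffer of $O(N+\log G)$ bits, and apply each full buffer as one unitary. Then $T\le(G/N)\log_2G$. For $\epsilon=1/10$ we have $\ell\ge c$, so (17) gives $S\le N\log_2T+O(N+\log G)$. ∎

### 4.2 Equation for the Number of Fractional Bits

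The codebook above is far too large to search. For the distribution task, fixed-point storage with independent coin flips loses only $O(1)$ bits per amplitude.

**Precision Formula.** With $\gamma$ from (15) and (16), put
$$f_t=\Big\lceil\frac n2+\frac12\log_2\frac1{1-\gamma}-\frac t2\log_2\frac1\gamma\Big\rceil.\tag{18}$$
Start from $v_0=|0\rangle$. Compute $U_tv_{t-1}$ exactly. Obtain $v_t$ by rounding each real and imaginary part, independently and without bias, to one of the two neighboring multiples of $2^{-f_t}$. Apply the threshold readout to $Vv_T$.

**Proposition 8.** *If $T\le\epsilon^2e^{2N}/4$, this emulator solves the distribution task while storing $N\beta+O(N)$ bits between gates.*

*Proof.* Let $e_t=v_t-\psi_t$ and $\sigma_t^2=(\gamma^{-t}-1)/N$. By (18), $\sum_{i\le t}4^{-f_i}\le\sigma_t^2$. Hoeffding's lemma, applied conditionally at each step, gives for every unit vector $\xi$
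$$\Pr(\operatorname{Re}\langle\xi,e_t\rangle>x)\le e^{-2x^2/\sigma_t^2}.$$
Since $\sigma_T=\sigma$, the error $Ve_T$ satisfies (14).

Take $x^2=3\gamma^{-t}$ and a $1/2$-net of the unit sphere with at most $25^N$ points. Except with probability $e^{-2N}$, we get $\|v_t\|_2\le5\gamma^{-t/2}$. The $2N$ integer coordinates of $2^{f_t}v_t$ then have absolute sum at most $15N/\sqrt{1-\gamma}$.

For each integer, store its sign, its lowest $\lceil\frac12\log_2\frac1{1-\gamma}\rceil$ bits in binary, and the remaining quotient in unary. This Rice code uses $N\log_2\frac1{1-\gamma}+O(N)$ bits, which is $N\beta+O(N)$ by (2). If the code ever overflows, output any distribution. This adds at most $2Te^{-2N}\le\epsilon^2/2$ to the mean squared error. ∎

**Practical Design Implications.** For one output qubit, $n_s=N/2$ and $F=2^{-(n+1)/2}$. If $n\to\infty$ and $T/n\to\theta\in(0,\infty)$, Theorem 1 gives exactly $-\log_2(1-2^{-1/(2\theta)})$ bits per complex amplitude in the limit.

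| $T/n$ | 0.1 | 0.25 | 0.5 | 1 | 10 | 100 |
|---|---|---|---|---|---|---|
| Optimal bits per amplitude | 0.046 | 0.415 | 1 | 1.77 | 4.88 | 8.18 |

In this model, $o(N)$ bits suffice for one output qubit precisely when $T=o(n)$. By comparison, a quantum device solves the same task at every depth with $25n$ qubits, by running 25 copies of the circuit.

For the distribution task with $T\ge n$, the formula depends only weakly on the tolerance. Tightening $\epsilon$ from $1/10$ to $2^{-n/2}/10$ raises $\beta$ by at most $\log_2n+O(1)$.

## 5. Conclusion

We determined the memory that a one-pass emulator of arbitrary unitary gates needs in order to report measurement probabilities. One formula covers square-root compression at depth one, the transition at depth proportional to $n$, and logarithmic growth beyond it. For deep circuits, lower bounds of the same form hold for a one-bit answer, for the total memory over several passes, and for at least $2^n$ two-qubit gates.

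These are worst-case results, and they do not count running time, the seed, or the workspace used within one step. Structured circuits can be much cheaper, as the two-value representation of Grover's algorithm in [1] shows. We have not determined the cost of several passes at small depth, or the optimal memory for circuits made only of phase oracles and Hadamard layers.
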